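# Converse Razumikhin theorems for McKean–Vlasov SFDEs with common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Razumikhin theorem of Chen, Li and Yuan deduces the exponential stability of a McKean–Vlasov stochastic functional differential equation (MV-SFDE) with common noise from a function of the state and its conditional law. This paper asks which equations possess such a function. First, for nonlinear equations and functions whose derivatives obey growth bounds, the Razumikhin condition is shown to be equivalent to a pointwise Halanay inequality. Secondly, for linear equations, a time-independent function that is smooth at the equilibrium exists exactly when two explicit quadratic inequalities are feasible. The main theorem allows time dependence and a singularity at the equilibrium, within the same growth bounds. It concerns linear equations with one delay, acting through a separate idiosyncratic noise. Such an equation has a Razumikhin function if and only if a delay-free system satisfies a stability bound under all impulses applied at stopping times of the common noise. Deciding this is NP-hard even among stable equations, whereas in the theory without common noise every stable equation of this form has a Razumikhin function. Finally, a planar example shows that existence depends on how much of the noise is common, although the law of the solution does not.

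## 1 Introduction

This paper studies the converse of a stability theorem for MV-SFDEs with common noise. The question arises where two lines of work meet: Razumikhin's method for delay equations, and the calculus of conditional laws.

Razumikhin's method uses a function of the present state, which has to decrease only when it is not much smaller than its recent values; see [14]. Mao [13] carried the method to stochastic equations by stating both the premise and the decrease in expectation. Necessary and sufficient conditions of Razumikhin type are known for deterministic delay difference equations [8]. For some linear stochastic delay equations there are exact stability tests [1, 2], obtained from Volterra equations. We know of no result that says when the hypotheses of a Razumikhin theorem in expectation can be met.

Conditional laws enter when a large population shares a source of noise [5]. Chen, Li and Yuan [6] considered
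$$
dX(t)=f(X_t,\mu_t)\,dt+g(X_t,\mu_t)\,dB_t+g^0(X_t,\mu_t)\,dB^0_t,\qquad \mu_t=\mathcal L^1(X(t)),\tag{1.1}
$$
where $X_t$ is the segment of $X$ on $[t-\tau,t]$ and $\mathcal L^1$ is the law given the common noise $B^0$. Their Theorem 5.1 extends Mao's theorem to functions $V(x,\mu,t)$. In their example $\mathbb EV$ is simply twice the second moment, so the new argument $\mu$ plays no part. This suggests a question:

*Which equations have such a function, and what does its dependence on the conditional law contribute?*

Two effects of the common noise govern the answer. Events of the common noise allow conditional laws to be mixed, and this turns the Razumikhin implication into a linear inequality. The common noise also acts as the information available to an adversary who times impulses. In the class treated in Section 5, Razumikhin functions can be built from that adversary's value function.

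Several tools are borrowed. The separation argument is the one behind Pietsch's domination theorem [15] and the S-procedure [17]. Multipliers are also the standard route from Razumikhin's condition to matrix inequalities [9]. Our norm is a stochastic version of the construction of Rota and Strang [18]; see [10] for deterministic impulsive systems and [4] for impulsive systems on matrix cones. The hardness proof uses trigonometric polynomials in the manner of [3, 16], and parallels the hardness of the joint spectral radius [19].

The contributions are the following.

- For nonlinear equations, and functions satisfying the growth bounds (2.2), the Razumikhin condition is equivalent to a pointwise inequality of Halanay type [11]. A time-independent Razumikhin function therefore always yields an explicit Lyapunov functional.
- A linear equation satisfies the hypotheses of [6, Theorem 5.1] with a time-independent $V$ exactly when two quadratic inequalities are feasible. For a nonlinear equation with a linearization, these inequalities are necessary.
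- For the linear equations (5.1), with $V$ allowed to be singular at the equilibrium, existence of a Razumikhin function is equivalent to stability under impulses timed by the common noise. This property is NP-hard to decide. Without common noise, ordinary mean-square stability suffices.

Section 2 fixes the setting. Sections 3, 4 and 5 prove these three groups of results in turn. Section 6 computes the thresholds in an example, and Section 7 concludes.

## 2 Preliminaries

We use the framework of [6]. The Brownian motions $B^0$ and $B$, of any finite dimensions, live on filtered spaces $(\Omega^0,(\mathcal F^0_t),\mathbb P^0)$ and $(\Omega^1,(\mathcal F^1_t),\mathbb P^1)$. Their completed product is $(\Omega,(\mathcal F_t),\mathbb P)$, and $\mathcal L^1(\xi)$ is the law of $\xi(\omega^0,\cdot)$. Initial data are $\mathcal F^1_0$-measurable, and $\mathcal F^1_0$ is taken rich enough to carry any independent variables we need.

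Let $C=C([-\tau,0];\mathbb R^d)$, with the supremum norm. For a law $\rho$ on $C$, let $\rho_\theta$ be its marginal at $\theta$. For $\mu\in\mathcal P_2(\mathbb R^d)$, let $\bar\mu$ be the mean and $\|\mu\|^2=\int|x|^2\mu(dx)$. A prime denotes transposition, and $|x|_P^2=x'Px$. The mass of a nonnegative measure $\nu$ is $|\nu|$. The constant $K$ may change from line to line.

The following standing assumption collects Assumptions 1–3 of [6].

**Assumption 1.** The coefficients vanish at $(0,\delta_0)$. The maps $g,g^0$ are Lipschitz on $C\times\mathcal P_2(\mathbb R^d)$. The map $f$ is continuous and, for some $l\ge2$,
$$
\langle\phi(0)-\psi(0),f(\phi,\mu)-f(\psi,\tilde\mu)\rangle\le K\big(\|\phi-\psi\|^2+\mathbb W_2^2(\mu,\tilde\mu)\big),\qquad |f(\phi,\mu)|^2\le K(1+\|\phi\|^l+\|\mu\|^2).
$$

Put $p=4\vee l$. By [6, Theorem 3.1], each initial datum $\varsigma\in\mathbb L_p(C)$ gives a unique solution, and $\mathbb E\sup_{t\le T}|X(t)|^p<\infty$ for all $T$.

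The class $\tilde C^{2,2,1}$ of [6] consists of the functions $V(x,\mu,t)\ge0$ having the seven derivatives that appear in (2.2) below, where $\partial_\mu$ is the Lions derivative. These derivatives are locally bounded, and jointly continuous at points with $y,z\in\operatorname{supp}\mu$. They are also square integrable in $y,z$ under $\mu$, uniformly on compact sets. As is customary in stochastic stability [12], we shall allow a singularity at the equilibrium.

**Definition 2.1.** A continuous function $V$ on $\mathbb R^d\times\mathcal P_2(\mathbb R^d)\times[-\tau,\infty)$ is *admissible* if, for some $c_1,c_2>0$,
$$
c_1(|x|^2+\|\mu\|^2)\le V(x,\mu,t)\le c_2(|x|^2+\|\mu\|^2),\tag{2.1}
$$
and if on $\{\mu\ne\delta_0\}$ it has the regularity of $\tilde C^{2,2,1}$, with
$$
\begin{gathered}
|\partial_tV|^{1/2}+|\partial_xV|\le K(|x|+\|\mu\|),\qquad |\partial_\mu V(y)|\le K(|x|+|y|+\|\mu\|),\\
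|\partial_{xx}V|+|\partial_x\partial_\mu V(y)|+|\partial_y\partial_\mu V(y)|\le K,\qquad
|\partial^2_\mu V(y,z)|\le K\Big(1+\frac{|y|}{\|\mu\|}\Big)\Big(1+\frac{|z|}{\|\mu\|}\Big).
\end{gathered}\tag{2.2}
$$
Its *average* is $U(\mu,t)=\int V(x,\mu,t)\mu(dx)$. Thus $2c_1\|\mu\|^2\le U\le2c_2\|\mu\|^2$.

Let $\rho\in\mathcal P_p(C)$ have $\mu=\rho_0\ne\delta_0$, and let $\phi,\phi_1,\phi_2$ be independent with law $\rho$. Evaluate the derivatives of $V$ at $(\phi(0),\mu,t)$, with $y=\phi_1(0)$ and $z=\phi_2(0)$. Evaluate the coefficients at $(\phi,\mu)$, or at $(\phi_i,\mu)$ when they carry the subscript $i$. Define
$$
\begin{aligned}
\mathcal AV(\rho,t)=E\Big[&\partial_tV+\langle\partial_xV,f\rangle+\tfrac12\operatorname{tr}\big(\partial_{xx}V(gg'+g^0g^{0\prime})\big)+\langle\partial_\mu V(y),f_1\rangle+\operatorname{tr}\big(\partial_x\partial_\mu V(y)g^0g_1^{0\prime}\big)\\
&+\tfrac12\operatorname{tr}\big(\partial_y\partial_\mu V(y)(g_1g_1'+g_1^0g_1^{0\prime})\big)+\tfrac12\operatorname{tr}\big(\partial_\mu^2V(y,z)g_1^0g_2^{0\prime}\big)\Big].
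\end{aligned}\tag{2.3}
$$
This is the operator $LV$ of [6], averaged over $\phi$. We set $\mathcal AV=0$ when $\rho_0=\delta_0$. By (2.2), $\mathcal AV$ is continuous in $t$ and
$$
|\mathcal AV(\rho,t)|\le K\int\big(|\phi(0)|^2+|f|^2+|g|^2+|g^0|^2\big)\,d\rho.\tag{2.4}
$$

**Definition 2.2.** An admissible $V$ is a *Razumikhin function*, with constants $\lambda>0$ and $\alpha>1$, if the following holds. For every $t>0$ and every $\mathcal F_t$-measurable $\phi\in\mathbb L_p(C)$ whose conditional law $\rho=\mathcal L^1(\phi)$ has $\rho_0\ne\delta_0$ a.s.,
$$
\mathbb EU(\rho_\theta,t+\theta)<\alpha\,\mathbb EU(\rho_0,t)\ \text{ for all }\theta\in[-\tau,0]
\quad\Longrightarrow\quad
\mathbb E\mathcal AV(\rho,t)\le-\lambda\,\mathbb EU(\rho_0,t).\tag{2.5}
$$

In mean square, the hypotheses of [6, Theorem 5.1] are $V\in\tilde C^{2,2,1}$, (2.1), and (2.5) for all $t\ge0$ and all $\mathcal F_t$-measurable $\phi\in\mathbb L_2(C)$. There, (2.3) is used at $\rho_0=\delta_0$ as well.

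**Remark 2.1.** That theorem is stated for a general exponent $q$, with $V$ comparable to $|x|^q+\mathbb W_q^q(\mu,\delta_0)$. Only $q=2$ can occur. If $q<2$, then $V(\cdot,\delta_0,t)$ cannot be $C^2$ at $0$. If $q>2$ and $|e|=1$, the laws $(1-n^{-q})\delta_0+n^{-q}\delta_{ne}$ tend to $\delta_0$ in $\mathbb W_2$ but stay at $\mathbb W_q$-distance one. This contradicts the continuity of $V(0,\cdot,t)$.

**Remark 2.2.** Suppose $U(\mu)$ is comparable to $\|\mu\|^2$ and has the regularity and the bounds (2.2) of Definition 2.1. For small $c>0$, the function $V=U(\mu)+c(|x|^2-\|\mu\|^2)$ is admissible, has average $U$, and satisfies $\mathcal AV=\mathcal AU$. It therefore suffices to construct averages.

The singularity does not affect Itô's formula.

**Lemma 2.1.** Let $V$ be admissible and let $X$ solve (1.1) with $\varsigma\in\mathbb L_p(C)$. Then
$$U(\mu_t,t)-\int_0^t\mathcal AV(\mathcal L^1(X_s),s)\,ds$$
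is a continuous martingale. The same holds for any Itô process whose coefficients $f,g,g^0$, inserted in (2.3), satisfy $\mathbb E[\sup_{t\le T}|X(t)|^4+\int_0^T(|f|^2+|g|^4+|g^0|^4)dt]<\infty$ for all $T$.

**Proof.** For $V\in\tilde C^{2,2,1}$ and such a process, [5, Vol. II, Theorem 4.17] states that $V(X(t),\mu_t,t)$ is an Itô process with drift $LV$. Its $dB$-coefficient is $(\partial_xV)'g$. Its $dB^0$-coefficient is $(\partial_xV)'g^0$ plus the average of $(\partial_\mu V(y))'g_1^0$ over a conditionally independent copy.

Fix $\varepsilon>0$ and a smooth $\chi:\mathbb R_+\to[0,1]$ that vanishes near $0$ and equals $1$ on $[\varepsilon/(4c_2),\infty)$. Apply the formula to $\chi(\|\mu\|^2)V\in\tilde C^{2,2,1}$. Since $\mathbb E^1\sup_{t\le T}|X(t)|^4<\infty$ a.s., we may take $\mathbb E^1$ term by term. Writing $U_t=U(\mu_t,t)$, we find that $\chi(\|\mu_t\|^2)U_t$ is an Itô process driven by $B^0$. On $\{U_t\ge\varepsilon\}$ its drift is $\mathcal AV$. Its diffusion coefficient there, $\Upsilon_t$, does not depend on $\varepsilon$, and $|\Upsilon_t|^2\le KU_t\,\mathbb E^1|g^0|^2$.

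Let $\psi$ be smooth and convex, with $\psi=0$ on $[0,1]$ and $\psi'=1$ on $[2,\infty)$. Put $\psi_\varepsilon(r)=\varepsilon\psi(r/\varepsilon)$. Then $\psi_\varepsilon(\chi U_t)=\psi_\varepsilon(U_t)$, so
$$
d\psi_\varepsilon(U_t)=\psi_\varepsilon'(U_t)(\mathcal AV\,dt+\Upsilon_t\,dB_t^0)+\tfrac12\psi_\varepsilon''(U_t)|\Upsilon_t|^2dt .
$$
The last integrand is at most $K\mathbf 1_{\{0<U_t\le2\varepsilon\}}\mathbb E^1|g^0|^2$. Dominated convergence as $\varepsilon\to0$ gives the claim, with the square integrable martingale $\int\mathbf 1_{\{U_s>0\}}\Upsilon_s\,dB^0_s$. ∎

## 3 The Halanay form of the Razumikhin condition

This section treats the nonlinear equation (1.1). Its main result removes both the premise and the expectation $\mathbb E$ from (2.5).

**Theorem 3.1.** Let Assumption 1 hold. An admissible $V$ is a Razumikhin function with constants $\lambda,\alpha$ if and only if there are finite nonnegative measures $\nu_t$ on $[-\tau,0]$ such that
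$$
\mathcal AV(\rho,t)\le-(\lambda+\alpha|\nu_t|)\,U(\rho_0,t)+\int U(\rho_\theta,t+\theta)\,\nu_t(d\theta)\tag{3.1}
$$
for all $t>0$ and $\rho\in\mathcal P_p(C)$. The measures can be chosen Borel in $t$ with $\sup_t|\nu_t|<\infty$, and independent of $t$ if $V$ is.

We first isolate the separation argument.

**Lemma 3.1.** Let $\mathcal H\subset C([-\tau,0];\mathbb R)\times\mathbb R$ be convex. Suppose that $r\le0$ whenever $(h,r)\in\mathcal H$ and $\max h<0$. Suppose also that $\max h_*<0$ for some $(h_*,r_*)\in\mathcal H$. Then there is a measure $\nu\ge0$ with $r\le\int h\,d\nu$ on $\mathcal H$ and $|\nu|\le|r_*|/|\max h_*|$.

**Proof.** The set $\mathcal H$ misses the open convex cone $\{\max h<0,\ r>0\}$. Hence some nonzero functional $cr-\int h\,d\nu$ is nonpositive on $\mathcal H$ and nonnegative on the cone. The latter gives $c\ge0$ and $\nu\ge0$. If $c=0$, then $\int h_*d\nu\ge0$ forces $\nu=0$, which is impossible. So we may take $c=1$. The mass bound follows from $r_*\le|\nu|\max h_*$. ∎

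**Proof of Theorem 3.1.** Taking expectations in (3.1) gives (2.5). For the converse fix $t>0$. For deterministic $\rho\in\mathcal P_p(C)$ with $\rho_0\ne\delta_0$, put
$$
h_\rho(\theta)=U(\rho_\theta,t+\theta)-\alpha U(\rho_0,t),\qquad r_\rho=\mathcal AV(\rho,t)+\lambda U(\rho_0,t).
$$
Let $\mathcal H$ be the convex hull of these pairs, and consider an element $(h,r)=\sum_iw_i(h_{\rho^i},r_{\rho^i})$. Use $B_t^0$ to partition $\Omega^0$ into events $E_i\in\mathcal F^0_t$ of probabilities $w_i$. Set
$$\phi=\sum_i\mathbf 1_{E_i}(\omega^0)\phi^i(\omega^1),$$
where $\phi^i$ is $\mathcal F_0^1$-measurable with law $\rho^i$. Then $\mathcal L^1(\phi)=\rho^i$ on $E_i$. For this $\phi$, (2.5) says that $\max h<0$ implies $r\le0$.

Next, let $x_t$ maximize $U(\delta_x,t)$ over $|x|\le1$. The maximum is at least $2c_1$, so $x_t\neq0$. Let $\rho^*$ be the point mass at the path $(1+\theta/\delta)^+x_t$. The bound on $\partial_tV$ gives
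$$h_{\rho^*}\le K\delta-2(\alpha-1)c_1\le-(\alpha-1)c_1$$
for a small $\delta$ independent of $t$. Also $|r_{\rho^*}|\le K$ by (2.4). Lemma 3.1 now gives (3.1) with $|\nu_t|\le K$. When $\rho_0=\delta_0$, (3.1) is trivial.

The measures of mass at most $K$ form a compact metrizable space in the weak topology. The pairs $(t,\nu)$ satisfying (3.1) for all $\rho$ form a closed set, because each inequality is continuous in $(t,\nu)$. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection. If $V$ does not depend on $t$, one measure serves for all $t$. ∎

The conclusion of [6, Theorem 5.1] now extends to singular functions, and it has a pathwise complement.

**Theorem 3.2.** Let Assumption 1 hold, let $V$ be a Razumikhin function, and let $\varsigma\in\mathbb L_p(C)$. Then
$$\mathbb E|X(t)|^2\le(c_2/c_1)e^{-\kappa t}\,\mathbb E\|\varsigma\|^2,\qquad \kappa=\min\{\lambda,\tau^{-1}\log\alpha\}.$$
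If $V$ does not depend on $t$, let $\gamma\ge\kappa$ solve $\gamma+\int e^{-\gamma\theta}\nu(d\theta)=\lambda+\alpha|\nu|$, and put
$$
W(\rho)=U(\rho_0)+\int\!\!\int_\theta^0e^{\gamma(s-\theta)}U(\rho_s)\,ds\,\nu(d\theta).
$$
Then $e^{\gamma t}W(\mathcal L^1(X_t))$ is a supermartingale. In particular $\sup_te^{\gamma t}\mathbb E^1|X(t)|^2<\infty$ a.s.

**Proof.** Let $w(t)=e^{\kappa t}\mathbb EU(\mu_t,t)$ and $M=\max_{[-\tau,T]}w$. Lemma 2.1 and (3.1) give $w'\le\alpha|\nu_t|(M-w)\le K(M-w)$ a.e. on $[0,T]$. Hence $M-w(t)\ge e^{-Kt}(M-w(0))$, so $M$ is attained on $[-\tau,0]$. This proves the first claim.

By the choice of $\gamma$, the drift of $e^{\gamma t}W(\mathcal L^1(X_t))$ is
$$
e^{\gamma t}\Big(\mathcal AV+(\lambda+\alpha|\nu|)U(\mu_t)-\int U(\mu_{t+\theta})\nu(d\theta)\Big)\le0.
$$
A nonnegative continuous supermartingale has bounded paths a.s. ∎

**Remark 3.1.** Take $d=1$, $g=g^0=0$ and $f(\phi)=-\phi(0)+\varepsilon\max\phi$, with $0<\varepsilon<1$. The deterministic Razumikhin theorem proves stability with $x^2$. Yet there is no Razumikhin function in the sense of Definition 2.2. Indeed, fix $t$, and pick $x>0$ at which $x\mapsto U(\delta_x,t)$ has positive derivative. Add to the constant path $x$ a narrow spike of height $R$, at an interior point that is not an atom of $\nu_t$. Let the width tend to zero and then let $R\to\infty$. The left side of (3.1) tends to infinity while the right side stays bounded.

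## 4 Functions that are smooth at the equilibrium

This section examines the hypotheses of [6, Theorem 5.1] as they stand, for time-independent $V$. The bounds (2.2) are not needed.

**Assumption 2.** There are bounded linear maps $F,G_i,H_j:C\to\mathbb R^d$ and matrices $\bar F,\bar G_i,\bar H_j$ with the following property. For $\phi\in C$ and finitely supported $\mu$, with image $\mu^\varepsilon$ under $x\mapsto\varepsilon x$,
$$\varepsilon^{-1}f(\varepsilon\phi,\mu^\varepsilon)\to F\phi+\bar F\bar\mu\qquad(\varepsilon\downarrow0).$$
The columns of $g$ and $g^0$ converge likewise to $G_i\phi+\bar G_i\bar\mu$ and $H_j\phi+\bar H_j\bar\mu$.

We call (1.1) *linear* if its coefficients equal these limits. Write $\hat F\phi=F\phi+\bar F\phi(0)$, and define $\hat G_i,\hat H_j$ similarly.

**Theorem 4.1.** Let Assumptions 1 and 2 hold. Suppose the hypotheses of [6, Theorem 5.1] hold with a time-independent $V$. Then there are positive definite matrices $P,Q$, a finite measure $\nu\ge0$ and a number $a>|\nu|$ such that, for all $\phi\in C$,
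$$
2\phi(0)'PF\phi+\sum_i|G_i\phi|_P^2+\sum_j|H_j\phi|_P^2\le-a|\phi(0)|_P^2+\int|\phi(\theta)|_P^2\,\nu(d\theta),\tag{4.1}
$$
$$
2\phi(0)'Q\hat F\phi+\sum_j|\hat H_j\phi|_Q^2\le-a|\phi(0)|_Q^2+\int|\phi(\theta)|_Q^2\,\nu(d\theta).\tag{4.2}
$$
Conversely, if (1.1) is linear and such $P,Q,\nu,a$ exist, those hypotheses hold with a time-independent quadratic $V$.

**Proof.** Repeat the proof of Theorem 3.1 using only finitely supported $\rho$, with $\rho^*$ the point mass at a nonzero constant path. All expectations are then finite sums. We obtain (3.1) for these $\rho$, with a fixed $\nu$. Put $a=\lambda+\alpha|\nu|$.

Let $\Lambda_1,\dots,\Lambda_4$ be the values of $\partial_{xx}V$, $\partial_x\partial_\mu V$, $\partial_y\partial_\mu V$, $\partial_\mu^2V$ at $\mu=\delta_0$, $x=y=z=0$. Define
$$
V_*(x,\mu)=\tfrac12x'\Lambda_1x+\bar\mu'\Lambda_2x+\tfrac12\int y'\Lambda_3y\,\mu(dy)+\tfrac12\bar\mu'\Lambda_4\bar\mu .
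$$
By the chain rule, $(x,y_1,y_2)\mapsto V(x,\frac12\delta_{y_1}+\frac12\delta_{y_2})$ is $C^2$. By (2.1), it vanishes at the origin together with its gradient. Its second-order Taylor polynomial there is $V_*$, and the symmetry of its Hessian makes $\Lambda_3,\Lambda_4$ symmetric. The average of $V_*$ has the form
$$U_*(\mu)=\operatorname{tr}(P\operatorname{Cov}\mu)+|\bar\mu|_Q^2,$$
and $P,Q$ are positive definite by (2.1).

If $\rho$ is the law of $\psi+\phi$, with $\psi$ deterministic and $\phi$ centred, then (2.3) for the linearized coefficients gives
$$
\mathcal AV_*(\rho)=E\Big[2\phi(0)'PF\phi+\sum_i|G_i\phi|_P^2+\sum_j|H_j\phi|_P^2\Big]+2\psi(0)'Q\hat F\psi+\sum_j|\hat H_j\psi|_Q^2+\sum_i|\hat G_i\psi|_P^2.\tag{4.3}
$$
For $\phi,\psi\in C$, apply (3.1) to $\frac12\delta_{\varepsilon(\psi+\phi)}+\frac12\delta_{\varepsilon(\psi-\phi)}$, divide by $\varepsilon^2$ and let $\varepsilon\downarrow0$. Taylor's formula and the continuity of the second derivatives yield (3.1) for $V_*$ and the linearized coefficients. The choices $\psi=0$ and $\phi=0$ give (4.1) and (4.2) for paths that do not vanish at $0$. Continuity extends them to all paths.

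For the converse, the Riesz representation and the Cauchy–Schwarz inequality give a finite measure $\nu_1$ with $\sum_i|\hat G_i\psi|_P^2\le\int|\psi(\theta)|_Q^2\,\nu_1(d\theta)$. Replace $Q$ by $RQ$ and $\nu$ by $\nu+\nu_1/R$, with $R$ so large that still $a>|\nu|$. By (4.1)–(4.3),
$$\mathcal AU_*(\rho)\le-aU_*(\rho_0)+\int U_*(\rho_\theta)\,\nu(d\theta)\qquad\text{for all }\rho\in\mathcal P_2(C),$$
where (2.3) is used at $\rho_0=\delta_0$ as well. Choose $\alpha>1$ with $\lambda=a-\alpha|\nu|>0$, take expectations, and use Remark 2.2. ∎

## 5 The converse theorem

We now return to all admissible functions and consider
$$
\begin{aligned}
dX(t)={}&\big(FX(t)+\bar F\,\mathbb E^1X(t)\big)dt+\sum_i\big(G_iX(t)+\bar G_i\mathbb E^1X(t)\big)dB^i_t\\
&+\sum_j\big(H_jX(t)+\bar H_j\mathbb E^1X(t)\big)dB^{0,j}_t+\sum_kD_kX(t-\tau)\,d\tilde B^k_t .
\end{aligned}\tag{5.1}
$$
Here the coefficients are arbitrary $d\times d$ matrices, and the $B^i$ and $\tilde B^k$ are distinct components of $B$. The *free equation* is (5.1) without its last sum.

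A *schedule with $n$ impulses* is a sequence $0=\sigma_0\le\sigma_1\le\dots\le\sigma_{n+1}$ of bounded stopping times of the filtration generated by $B^0$. Given a schedule, let $Z^i$ solve the free equation from time $\sigma_i$ on, with
$$
Z^0(0)=\zeta,\qquad Z^i(\sigma_i)=\sum_k\Delta_i^kD_kZ^{i-1}(\sigma_i),\quad 1\le i\le n.
$$
The $\Delta_i^k$ are independent standard normal variables, $\mathcal F^1_0$-measurable and independent of $\zeta$.

**Definition 5.1.** Equation (5.1) is *impulse stable* if there are $0<b<a$ and $M$ such that
$$
\mathbb E\big[e^{a\sigma_{n+1}}|Z^n(\sigma_{n+1})|^2\big]\le Mb^n\,\mathbb E|\zeta|^2\tag{5.2}
$$
for all $n\ge0$, all schedules with $n$ impulses, and all square integrable initial values $\zeta$.

Let $\mathcal S$ be the space of pairs of symmetric $d\times d$ matrices, and put $S(\mu)=(\operatorname{Cov}\mu,\bar\mu\bar\mu')\in\mathcal S$. The main result of the paper is the following.

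**Theorem 5.1.** For equation (5.1), the following are equivalent.

1. There is a Razumikhin function.
2. The equation is impulse stable.
3. There is a time-independent Razumikhin function whose average is $N(S(\mu))$ for some norm $N$ on $\mathcal S$.

We prepare the proof with two lemmas.

**Lemma 5.1.** If (5.1) has a Razumikhin function, then it is impulse stable.

**Proof.** *Step 1: reduction to two points.* Here $\mathcal AV$ depends only on the law of $(\xi,\eta)=(\phi(0),\phi(-\tau))$. Write it as $\mathcal AV(\xi,\eta,t)$, and write $U(\xi,t)$ for $U(\mathcal L^1(\xi),t)$. Apply (3.1) to the paths
$$(1+\theta/\delta)^+\xi+(1-(\theta+\tau)/\delta)^+\eta$$
and let $\delta\to0$. The function $m(t)=\nu_t(\{-\tau\})$ is bounded and Borel, and $\alpha|\nu_t|-\nu_t(\{0\})\ge m(t)$. Therefore
$$
\mathcal AV(\xi,\eta,t)\le-(\lambda+m(t))U(\xi,t)+m(t)U(\eta,t-\tau).\tag{5.3}
$$

*Step 2: one impulse.* Split $\mathcal AV(\xi,\eta,t)=\mathcal AV(\xi,0,t)+\mathcal D(\xi,\eta,t)$, where $\mathcal D$ is the contribution of the columns $D_k\eta$ to (2.3). By (2.4) and (5.3),
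$$\mathcal D(\xi,\eta,t)\le m(t)U(\eta,t-\tau)+K\,\mathbb E|\xi|^2.$$
Let $\eta\in\mathbb L_4$ be $\mathcal F_0^1$-measurable and put $\xi_r=\sum_kD_k\eta\,\tilde B_r^k$. Then $\mathbb E|\xi_r|^2\le Kr\,U(\eta,t-\tau)$. Lemma 2.1, with the time argument of $V$ frozen at $t$, gives
$$
U(\xi_h,t)=\int_0^h\mathcal D(\xi_r,\eta,t)\,dr\le h\,(m(t)+\lambda/2)\,U(\eta,t-\tau)\tag{5.4}
$$
for a small $h>0$ that depends on neither $\eta$ nor $t$.

*Step 3: a schedule.* By linearity, (5.2) involves only the mean and covariance of $\zeta$, so we may take $\zeta$ Gaussian. Fix $s>0$ and put
$$
Y_i(t)=h^{-i}\,U\big(h^{i/2}Z^i(t),\,s+i\tau+t\big),\qquad t\ge\sigma_i .
$$
Then $2c_1\mathbb E^1|Z^i(t)|^2\le Y_i(t)\le2c_2\mathbb E^1|Z^i(t)|^2$. Applying (5.4) for fixed $\omega^0$ gives
$$Y_i(\sigma_i)\le\big(m(s+i\tau+\sigma_i)+\lambda/2\big)Y_{i-1}(\sigma_i).$$
The process $h^{i/2}Z^i$ solves the free equation. By the strong Markov property of $B^0$, Lemma 2.1, and (5.3) with $\eta=0$, the process
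$$Y_i(t)\exp\int_{\sigma_i}^t(\lambda+m(s+i\tau+r))\,dr$$
is a supermartingale from time $\sigma_i$ on. Optional stopping on the successive intervals yields
$$
\mathbb E\big[e^{\Theta(s)}|Z^n(\sigma_{n+1})|^2\big]\le\frac{c_2}{c_1}\mathbb E|\zeta|^2,\tag{5.5}
$$
where
$$
\Theta(s)=\sum_{i=0}^n\int_{\sigma_i}^{\sigma_{i+1}}\big(\lambda+m(s+i\tau+r)\big)dr-\sum_{i=1}^n\log\big(m(s+i\tau+\sigma_i)+\lambda/2\big).
$$

*Step 4: averaging over $s$.* Choose $R_j\to\infty$, independently of the schedule, such that $R_j^{-1}\int_0^{R_j}m$ converges to some $\bar m$. Since $m$ is bounded, its shifts have the same limiting mean. Jensen's inequality, for the exponential and then for the logarithm, gives
$$
\liminf_j\frac1{R_j}\int_0^{R_j}e^{\Theta(s)}ds\ge e^{(\lambda+\bar m)\sigma_{n+1}}(\bar m+\lambda/2)^{-n}.
$$
Average (5.5) over $s$ and use Fatou's lemma. This proves (5.2) with $a=\bar m+\lambda$ and $b=\bar m+\lambda/2$. ∎

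For the opposite direction we pass to conditional moments. Put $\hat F=F+\bar F$, and similarly for $G_i,H_j$. Along the free equation, $S(\mu_t)=(\Sigma,\Xi)$ satisfies
$$
\begin{aligned}
d\Sigma&=\Big(F\Sigma+\Sigma F'+\sum_i(G_i\Sigma G_i'+\hat G_i\Xi\hat G_i')+\sum_jH_j\Sigma H_j'\Big)dt+\sum_j(H_j\Sigma+\Sigma H_j')\,dB^{0,j},\\
d\Xi&=\Big(\hat F\Xi+\Xi\hat F'+\sum_j\hat H_j\Xi\hat H_j'\Big)dt+\sum_j(\hat H_j\Xi+\Xi\hat H_j')\,dB^{0,j}.
\end{aligned}
$$
This is a linear SDE on $\mathcal S$. Denote its drift operator by $\mathcal M$, its generator by $\mathcal G$, and its fundamental solution by $T_t$. Put $T_{s,t}=T_tT_s^{-1}$. An impulse acts on moments by
$$J(\Sigma,\Xi)=\Big(\sum_kD_k(\Sigma+\Xi)D_k',\,0\Big).$$

Let $\mathcal K\subset\mathcal S$ be the cone of pairs of positive semidefinite matrices. It is the convex hull of the points $S(\mu)$, so $J$ and, almost surely, $T_t$ preserve it. Let $|S|_1$ be the sum of the two trace norms. This norm is additive on $\mathcal K$, and $|S(\mu)|_1=\|\mu\|^2$.

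**Lemma 5.2.** If (5.1) is impulse stable, there are numbers $0<b_2<a_1$ and a norm $N$ on $\mathcal S$, of class $C^2$ away from $0$, such that
$$
\mathcal GN(S)\le-a_1N(S),\qquad N(JS)\le b_2N(S)\qquad(S\ne0).\tag{5.6}
$$

**Proof.** Choose $b<b_1<b_2<a_1<a$, and define
$$
\Phi_n(S)=\sup\ \mathbb E\big[e^{a\sigma_{n+1}}\,|T_{\sigma_n,\sigma_{n+1}}J\cdots JT_{0,\sigma_1}S|_1\big],
$$
where the supremum is over schedules with $n$ impulses. Each $\Phi_n$ is a seminorm, and $\Phi_0\ge|\cdot|_1$. By (5.2), $\Phi_n\le Mb^n|\cdot|_1$ at the points $S(\mu)$, and hence on $\mathcal K$. Splitting $S$ into its positive and negative parts extends the bound to $\mathcal S$.

We claim that
$$\Phi_n(JS)\le\Phi_{n+1}(S),\qquad e^{at}\,\mathbb E\Phi_n(T_tS)\le\Phi_n(S).$$
For the first inequality, insert an impulse at time $0$. For the second, note that the seminorms under the supremum have a common Lipschitz constant. Given $\varepsilon>0$, finitely many schedules therefore attain $\Phi_n$ within $\varepsilon|\cdot|_1$ at every point. Wait until time $t$, select the best of them for $T_tS$, and run it on the increments of $B^0$ after $t$. This is again a schedule. Letting $\varepsilon\to0$ proves the claim.

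Consequently $\Phi=\sum_nb_1^{-n}\Phi_n$ is a norm with
$$
\Phi(JS)\le b_1\Phi(S),\qquad e^{at}\,\mathbb E\Phi(T_tS)\le\Phi(S).\tag{5.7}
$$

It remains to smooth $\Phi$. Given $0<h\le1$, choose a norm $\Psi$, smooth away from $0$, with $\Phi\le\Psi\le e^{(a-a_1)h}\Phi$. One may take $\Psi=(\sum_i\ell_i^{2r})^{1/(2r)}$, with finitely many suitable linear forms $\ell_i$ and a large integer $r$. Put
$$
N(S)=\frac1h\int_0^he^{a_1t}\,\mathbb E\Psi(T_tS)\,dt .
$$
This is a norm. It is $C^2$ away from $0$, because $D\Psi$ is bounded, $|D^2\Psi(S)|\le K/|S|_1$, and $T_t^{\pm1}$ have bounded moments of every order on $[0,h]$. The Markov property gives
$$e^{a_1s}\,\mathbb EN(T_sS)=\frac1h\int_s^{s+h}e^{a_1t}\,\mathbb E\Psi(T_tS)\,dt.$$
Differentiating at $s=0$ and using (5.7), we get
$$
\mathcal GN(S)+a_1N(S)=\frac{e^{a_1h}\mathbb E\Psi(T_hS)-\Psi(S)}h\le\frac{\Phi(S)-\Psi(S)}h\le0 .
$$
Finally, (5.7) gives $N\le e^{(a-a_1)h}\Phi$. Jensen's inequality and $\mathbb ET_t=e^{t\mathcal M}$ give $N\ge(1-Kh)\Phi$, with $K$ independent of $h$. For small $h$, these bounds and (5.7) imply $N(JS)\le b_2N(S)$. ∎

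**Proof of Theorem 5.1.** Clearly 3 implies 1, and 1 implies 2 by Lemma 5.1. Assume 2, and put $U(\mu)=N(S(\mu))$ with $N$ from Lemma 5.2.

By homogeneity, $DN$ is bounded and $|D^2N(S(\mu))|\le K\|\mu\|^{-2}$. Also $|\partial_\mu S(y)|\le K(|y|+\|\mu\|)$, and the second derivatives of $S$ are constant. Hence $U$ satisfies (2.2). The delayed noise adds $JS(\rho_{-\tau})$ to the drift of the moments, so
$$
\mathcal AU(\rho)=\mathcal GN(S(\rho_0))+DN(S(\rho_0))\big[JS(\rho_{-\tau})\big].\tag{5.8}
$$
Every norm satisfies $DN(S)[\tilde S]\le N(\tilde S)$. Thus (5.6) gives
$$\mathcal AU(\rho)\le-a_1U(\rho_0)+b_2U(\rho_{-\tau}).$$
This is (3.1) with $\nu=b_2\delta_{-\tau}$, any $\alpha\in(1,a_1/b_2)$, and $\lambda=a_1-\alpha b_2$. Remark 2.2 completes the proof. ∎

For a delayed noise of rank one, the criterion becomes an optimal stopping problem.

**Corollary 5.1.** Suppose (5.1) has no mean-field terms and a single matrix $D=uv'\ne0$. Let $Z_x$ be the free solution started at $x$. A Razumikhin function exists if and only if, for some $a>0$,
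$$
\sup_\sigma\mathbb E\big[e^{a\sigma}|Z_x(\sigma)|^2\big]<\infty\ \text{ for all }x,\qquad\text{and}\qquad
\Gamma(a):=\sup_\sigma\mathbb E\big[e^{a\sigma}(v'Z_u(\sigma))^2\big]<a.\tag{5.9}
$$
Here $\sigma$ ranges over the bounded stopping times of $B^0$.

**Proof.** By linearity, the first condition is (5.2) for $n=0$. After the $i$th impulse the state is $\chi_iu$, where $\chi_i=\Delta_iv'Z^{i-1}(\sigma_i)$. The strong Markov property gives
$$\mathbb E[e^{a\sigma_{i+1}}\chi_{i+1}^2]\le\Gamma(a)\,\mathbb E[e^{a\sigma_i}\chi_i^2].$$
Hence (5.9) implies (5.2) for any $b\in(\Gamma(a),a)$.

Conversely, take $\zeta=v$, $\sigma_1=0$ and $\sigma_{n+1}=\sigma_n$, and repeat one stopping rule $\sigma$ between the impulses. The left side of (5.2) is then $|u|^2|v|^4\big(\mathbb E[e^{a\sigma}(v'Z_u(\sigma))^2]\big)^{n-1}$. Letting $n\to\infty$ gives $\Gamma(a)\le b<a$. ∎

In a theory without common noise, (2.5) would be required only for $\phi$ that do not depend on $\omega^0$. The next two theorems show how much this changes.

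**Theorem 5.2.** Suppose that $H_j=\bar H_j=0$ for all $j$, and that (5.1) is exponentially stable in mean square. Then some time-independent admissible $V$ satisfies (2.5), with suitable $\lambda>0$ and $\alpha>1$, for all $\phi$ in Definition 2.2 that do not depend on $\omega^0$.

**Proof.** The moments now solve $\dot S(t)=\mathcal MS(t)+JS(t-\tau)$. Summing finitely many such solutions, we get an exponentially decaying solution in $\mathcal K$ whose initial segment is a constant $S_0$ in the interior of $\mathcal K$. Then $S_*=\int_0^\infty S(t)\,dt$ is interior, and $(\mathcal M+J)S_*=-S_0-\tau JS_0$. Hence, in the order defined by $\mathcal K$,
$$(\mathcal M+(1+\varepsilon)J)S_*\preceq-\varepsilon S_*\qquad\text{for some }\varepsilon>0.$$
Consider the norm $\Phi(S)=\inf\{r\geq0:-rS_*\preceq S\preceq rS_*\}$. Let $S,\tilde S\in\mathcal K$ have $\Phi(S)=1$ and $\Phi(\tilde S)\le1+\varepsilon$. As $h\downarrow0$,
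$$
0\preceq e^{h\mathcal M}S+hJ\tilde S\preceq e^{h\mathcal M}S_*+h(1+\varepsilon)JS_*\preceq(1-\varepsilon h+O(h^2))S_* .
$$
So every subgradient $\ell$ of $\Phi$ at $S$ satisfies $\ell(\mathcal MS+J\tilde S)\le-\varepsilon$.

Take norms $N_n$, smooth away from $0$, that converge to $\Phi$ locally uniformly. Limit points of their gradients along convergent sequences are subgradients of $\Phi$. By compactness, for large $n$,
$$DN_n(S)[\mathcal MS+J\tilde S]\le-\tfrac\varepsilon2N_n(S)$$
whenever $S,\tilde S\in\mathcal K$, $S\ne0$ and $N_n(\tilde S)\le(1+\varepsilon)N_n(S)$. By (5.8) and Remark 2.2, the average $N_n(S(\mu))$ works with $\lambda=\varepsilon/2$ and $\alpha=1+\varepsilon$. ∎

**Theorem 5.3.** It is NP-hard to decide whether an equation (5.1) with rational matrices has no Razumikhin function. This remains true when the equation is known to be exponentially stable in mean square.

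**Proof.** Consider
$$dX=(F_0-\tfrac12I)X\,dt+uv'X(t-\tau)\,d\tilde B,$$
where $F_0$ is skew-symmetric and $\varphi(t)=v'e^{tF_0}u$ has a period at most $1$. The first condition in (5.9) means $a\le1$. For such $a$,
$$\Gamma(a)=\sup_{t\ge0}e^{(a-1)t}\varphi(t)^2\ge e^{a-1}\max\varphi^2\ge a\max\varphi^2,$$
with equality throughout at $a=1$. So a Razumikhin function exists if and only if $\max|\varphi|<1$.

It is NP-complete to decide whether a graph with vertices $1,\dots,n$ and $N_e\ge1$ edges has a cut of at least $c$ edges [7]. Some cut always contains at least half the edges, so we may assume $2c\ge N_e+2$. Put $R=8N_e$, $\omega_i=7R^i$, and
$$
\varphi=\frac{\varphi_0}{2c-1},\qquad\varphi_0(t)=\sum_{\text{edges }\{i,j\}}(1-\cos\omega_it\,\cos\omega_jt).
$$
The function $\varphi$ has period $2\pi/7<1$. It is a rational combination of $2N_e+1$ cosines with integer frequencies. Using $2\times2$ rotation blocks, we can write it as $v'e^{tF_0}u$ with rational data of polynomial size.

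Let $c_*$ be the size of a maximum cut. Since $\varphi_0$ is affine in each cosine, $0\le\varphi_0\le2c_*$. Let $s\in\{0,1\}^n$ describe a maximum cut, and put $t=\frac\pi7\sum_js_jR^{-j}$. Modulo $2\pi$, each $\omega_it$ lies within $\pi/(R-1)$ of $\pi s_i$. Hence
$$\varphi_0(t)\ge2c_*-\frac{2\pi N_e}{R-1}>2c_*-1.$$
Thus $\max|\varphi|<1$ if and only if $c_*<c$.

It remains to check stability. The cosine polynomial $\varphi_0^2$ has constant term $N_e^2+N_e/4$. Its other coefficients have absolute sum at most $4N_e^2$, and their frequencies are at least $7R$. Since $\int_0^\infty e^{-t}\cos\omega t\,dt=(1+\omega^2)^{-1}$, we get
$$\int_0^\infty e^{-t}\varphi_0(t)^2dt<(N_e+1)^2\le(2c-1)^2.$$
By variation of constants, $y(t)=\mathbb E(v'X(t))^2$ satisfies
$$y(t)=O(e^{-t})+\int_0^te^{-(t-s)}\varphi(t-s)^2\,y(s-\tau)\,ds.$$
The kernel has mass less than one, even after a small exponential weighting. So $y$ decays exponentially, and so does $\mathbb E|X(t)|^2=e^{-t}\mathbb E|X(0)|^2+|u|^2\int_0^te^{-(t-s)}y(s-\tau)\,ds$. ∎

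## 6 Example

The following example separates the conditions of Theorems 4.1 and 5.1 from each other and from stability.

**Example 6.1.** For $k\ge1$, $\beta>0$ and $\vartheta\in[0,1]$, consider
$$
\begin{aligned}
dX_1(t)&=-\tfrac12X_1(t)\,dt+\sqrt\beta\,X_2(t-\tau)\,d\tilde B_t,\\
dX_2(t)&=-\tfrac{k+1}2X_2(t)\,dt+\sqrt k\,X_1(t)\big(\sqrt{1-\vartheta}\,dB^1_t+\sqrt\vartheta\,dB_t^0\big).
\end{aligned}
$$
No measure appears in the coefficients, and the law of the solution does not depend on $\vartheta$. Each property in the table holds for $\beta$ below its threshold and fails above it.

| Property | Threshold for $\beta$ |
|---|---|
| Exponential stability in mean square | $1+1/k$ |
| A Razumikhin function exists, $\vartheta=0$ | between $1$ and $1+1/k$ |
| A Razumikhin function exists, $\vartheta>0$ fixed | $(1+o(1))/(2\vartheta\log k)$ as $k\to\infty$ |
| [6, Theorem 5.1] applies with a time-independent $V$ | $1/(4k)$ |

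*Stability.* The moments $s_i=\mathbb EX_i^2$ solve the positive system $\dot s_1=-s_1+\beta s_2(t-\tau)$, $\dot s_2=ks_1-(k+1)s_2$. It is exponentially stable exactly when $\beta k<k+1$.

*Smooth functions.* Test (4.1) on paths concentrated near $0$ with $\phi(0)=e_1$, and on paths concentrated near $-\tau$ with $\phi(-\tau)=e_2$. With $a_0=a-\nu(\{0\})>b_0=\nu(\{-\tau\})$, this gives
$$kP_{22}\le(1-a_0)P_{11},\qquad\beta P_{11}\le b_0P_{22}.$$
Hence $\beta<a_0(1-a_0)/k\le1/(4k)$. Conversely, if $\beta<1/(4k)$, Theorem 4.1 applies with $P=Q=\operatorname{diag}(1,1/(2k))$, $a=1/2$ and $\nu=2k\beta\,\delta_{-\tau}$.

*Razumikhin functions.* Apply Corollary 5.1 with $u=e_1$ and $v=\sqrt\beta\,e_2$. The first condition in (5.9) forces $a\le1$. It holds for $a<1$, since $e^{at}(X_1^2+(1-a)k^{-1}X_2^2)$ is then a supermartingale along the free equation.

Solving the free equation gives
$$
\mathbb E^1(v'Z_u(t))^2=\beta e^{-t}\big[(1-\vartheta)(1-e^{-kt})+\vartheta\,O(kt)^2\big],
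$$
where $dO=-\frac12O\,dt+dW$, $O(0)=0$, and $W_t=\sqrt k\,B^0_{t/k}$. For $\vartheta=0$ this gives $\Gamma(a)\le\beta$. Together with Theorem 3.2, that proves the second row.

Now let $\vartheta>0$, and put $w(r)=\sup_\sigma\mathbb E[e^{-r\sigma}O(\sigma)^2]$ over bounded stopping times of $W$. Then
$$\beta\vartheta\,w\big(\tfrac{1-a}k\big)\le\Gamma(a)\le\beta\Big(1+\vartheta\,w\big(\tfrac{1-a}k\big)\Big).$$
So the threshold $\beta_*$ satisfies
$$
\frac a{1+\vartheta\,w((1-a)/k)}\le\beta_*\le\frac1{\vartheta\,w(1/k)}\qquad\text{for every }a\in(0,1).
$$
The third row follows, on letting $k\to\infty$ and then $a\uparrow1$, once we show that $w(r)\sim2\log(1/r)$ as $r\downarrow0$.

For the upper bound, let $0<c<1/2$. The generator of $O$ maps $e^{cx^2}$ to $c(1-(1-2c)x^2)e^{cx^2}$, which is at most a constant $K_c$. Hence $\mathbb Ee^{-r\sigma+cO(\sigma)^2}\le1+K_c/r$. Since $cx^2\le\log(1/r)+re^{cx^2}$, we get $c\,w(r)\le\log(1/r)+r+K_c$ for $r\le1$. Let $r\downarrow0$ and then $c\uparrow1/2$.

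For the lower bound, the exit time $\sigma_L$ of $O$ from $(-L,L)$ satisfies
$$\mathbb E\sigma_L=2\int_0^Le^{y^2/2}\int_0^ye^{-z^2/2}dz\,dy\le\sqrt{2\pi}\,Le^{L^2/2}.$$
By Fatou's lemma, $w(r)\ge L^2(1-r\,\mathbb E\sigma_L)$. Take $L^2=2c\log(1/r)$ with $c<1$, let $r\downarrow0$, and then let $c\uparrow1$. This completes the table.

The example also shows that the measure argument is needed. If $V=V_1(x,t)+\int V_2(y,t)\mu(dy)$, then $\mathcal AV$ does not depend on $\vartheta$. Fix $\beta<1$ and take $k$ large. A Razumikhin function exists for $\vartheta=0$, but none exists for $\vartheta=1$. Hence no Razumikhin function for $\vartheta=0$ has this additive form.

## 7 Conclusions

For admissible functions, the Razumikhin condition with common noise is a Halanay inequality. For linear equations and time-independent functions that are smooth at the equilibrium, quadratic functions do as well as any others. A singularity at the equilibrium can enlarge the certified range by an unbounded factor, and for equation (5.1) that range is exactly impulse stability. In Example 6.1, an arbitrarily small fixed share of common noise makes the range shrink to zero as $k\to\infty$, without changing the law of the solution.

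The converse for singular functions is proved only for (5.1). It remains open for delays in the drift or in the common noise, and for nonlinear equations.

## References

[1] J. A. D. Appleby, X. Mao, M. Riedle, Geometric Brownian motion with delay: mean square characterisation, *Proc. Amer. Math. Soc.* 137 (2009), 339–348.

[2] J. A. D. Appleby, W. Tai, Mean-square stability of multidimensional stochastic differential equations with delayed diffusion, arXiv:2611.41575.

[3] P. C. Bell, J.-C. Delvenne, R. M. Jungers, V. D. Blondel, The continuous Skolem–Pisot problem, *Theoret. Comput. Sci.* 411 (2010), 3625–3634.

[4] C. Briat, Stability analysis and stabilization of linear symmetric matrix-valued continuous, discrete, and impulsive dynamical systems, arXiv:2109.12661.

[5] R. Carmona, F. Delarue, *Probabilistic Theory of Mean Field Games with Applications I, II*, Springer, 2018.

[6] X. Chen, X. Li, C. Yuan, Propagation of chaos and Razumikhin theorem for the nonlinear McKean–Vlasov SFDEs with common noise, arXiv:2502.10782.

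[7] M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, *Theoret. Comput. Sci.* 1 (1976), 237–267.

[8] R. H. Gielen, M. Lazar, S. V. Raković, Necessary and sufficient Razumikhin-type conditions for stability of delay difference equations, *IEEE Trans. Automat. Control* 58 (2013), 2637–2642.

[9] K. Gu, V. L. Kharitonov, J. Chen, *Stability of Time-Delay Systems*, Birkhäuser, 2003.

[10] I. Haidar, Y. Chitour, J. Daafouz, P. Mason, M. Sigalotti, Stability criteria for singularly perturbed impulsive linear switched systems, arXiv:2507.02446.

[11] A. Halanay, *Differential Equations: Stability, Oscillations, Time Lags*, Academic Press, 1966.

[12] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

[13] X. Mao, Razumikhin-type theorems on exponential stability of stochastic functional differential equations, *Stochastic Process. Appl.* 65 (1996), 233–250.

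[14] A. D. Myshkis, Razumikhin's method in the qualitative theory of processes with delay, *J. Appl. Math. Stochastic Anal.* 8 (1995), 233–247.

[15] A. Pietsch, Absolut p-summierende Abbildungen in normierten Räumen, *Studia Math.* 28 (1967), 333–353.

[16] D. A. Plaisted, New NP-hard and NP-complete polynomial and integer divisibility problems, *Theoret. Comput. Sci.* 31 (1984), 125–138.

[17] I. Pólik, T. Terlaky, A survey of the S-lemma, *SIAM Rev.* 49 (2007), 371–418.

[18] G.-C. Rota, G. Strang, A note on the joint spectral radius, *Indag. Math.* 22 (1960), 379–381.

[19] J. N. Tsitsiklis, V. D. Blondel, The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate, *Math. Control Signals Systems* 10 (1997), 31–40.
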